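\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact Steady States for Queues with Delayed Information and Deterministic Service, and the Oscillations They Select}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers who choose a queue from old information can make the queues oscillate. Fluid models of this effect can have many periodic solutions, and they do not say which one a random system follows. We compute the stationary distribution exactly for any number of infinite-server queues with regularly spaced arrivals, deterministic service, and logit choice based on a lagged moving average. It is a Potts model on a ring whose length $T$ is the service time plus the window plus twice the lag $\tau$. A second exact formula covers two permanently busy servers.

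As the arrival rate grows with customer sensitivity fixed, $N$ identical infinite-server queues take turns: each receives customers during a single stretch of length $\max(T/N,\tau)$ in every period $T$. If sensitivity is scaled inversely with the arrival rate, there is a phase transition. For two queues it occurs exactly at the first Hopf curve. Beyond that curve the steady state makes one swing per period, however many later curves have been crossed. We also prove that the first cycle is selected by two queues with Poisson arrivals, exponential service and no lag, provided the window is sufficiently short compared with the mean service time.
\end{abstract}

\section{Introduction}

Hospitals, theme parks and data centers publish congestion figures so that demand will spread itself evenly. The figures are rarely current. They are posted after a lag, and they are often averages over a window of several hours. Dong, Yom-Tov and Yom-Tov \cite{dong} found evidence that such averages push neighboring emergency rooms out of step, and Mitzenmacher \cite{mitz} showed that old information can make jobs herd to the same servers. A manager therefore needs to know what the system does in the long run under a given reporting rule.

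Pender, Rand and Wesson \cite{prw16} gave this question its standard form. Customers choose between infinite-server queues by a multinomial logit rule, using either a delayed queue length or a moving average. Those authors set the stochastic process aside as the harder object and studied its fluid model, where they found a sequence of Hopf curves. They also reported that numerical integration showed only one limit cycle, however many of these curves had been crossed.

Later work has followed two main lines. The first refines the local analysis of the fluid model, for example by approximating the amplitude near a Hopf curve \cite{nprw} or by treating other kinds of delay \cite{abe}. The second proves fluid and diffusion limits on finite time intervals \cite{prw20,whitt,atar}. Neither determines the steady state of the stochastic system. The obstacle is that the state includes a whole stretch of history. To our knowledge, no stationary distribution has been computed for these delayed logit models.

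This paper shows that the obstacle disappears when arrivals are regularly spaced and service is deterministic. A customer's influence on later announcements then rises and falls symmetrically in time. As a result, each new choice resamples one site of a spin system on a ring, and the steady state is the Gibbs measure of that system. Deciding which oscillation occurs becomes a minimization problem.

Several ideas come from other fields. Herz, Li and van Hemmen \cite{herz} showed that a symmetric delay kernel gives a neural network a Gibbs distribution; see also the earlier work of Peretto \cite{peretto} and Goles \cite{goles85}. Theorem \ref{thm:potts} brings this mechanism to queues. Theorem \ref{thm:ising} needs a twisted version of it for a system with unbounded memory, and the antisymmetric networks of \cite{goles86} are a deterministic precursor. Eisele and Ellis \cite{eisele} studied random waves in mean-field magnets on a circle by large deviations. We also use two-point symmetrization \cite{bt}, the reduction of symmetric periodic solutions to planar oscillators \cite{ky,nakata}, and the comparison of entrance and exit costs of Freidlin and Wentzell \cite{fw}.

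\subsection{Main Contributions of Paper}

\begin{itemize}
\item For regularly spaced arrivals and deterministic service, we find the stationary distribution at every lag, window and sensitivity. We do so for any number of infinite-server queues (Theorem \ref{thm:potts}) and for two permanently busy servers (Theorem \ref{thm:ising}).
\item In these models, with identical queues and sensitivity scaled inversely with the arrival rate, we prove a phase transition. For two queues it lies at the first Hopf curve, and cycles of the shorter periods belonging to later curves are not seen in steady state (Theorems \ref{thm:phase} and \ref{thm:wave}).
\item With sensitivity fixed, as in \cite{prw16}, we identify the high-volume steady state of the infinite-server model for any number of identical queues. When the lag is at most $T/N$, it is a round robin in a random cyclic order (Theorem \ref{thm:rr}).
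\item For two queues with Poisson arrivals and exponential service, whose fluid limit is the moving average model of \cite{prw16}, we show that the steady state stays near the first cycle when the product of window and service rate is small enough (Theorem \ref{thm:mm}).
\end{itemize}

\subsection{Organization of Paper}

Section \ref{sec:inf} solves the infinite-server model and studies its limits. Section \ref{sec:sat} does the same for two busy servers. Section \ref{sec:mm} treats Poisson arrivals and exponential service, and Section \ref{sec:end} lists what remains open.

\section{Infinite-Server Model with Deterministic Service}\label{sec:inf}

In this section, one customer arrives at each integer time $t$ and joins a queue $c_t\in\{1,\dots,N\}$, where $N\ge2$. Service lasts $D$ time slots. The announcement is an average over $W$ slots, reported with a lag of $L$ slots. Here $L,W,D$ are positive integers. The queue lengths and announcements are
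\[
Q_i(t)=\sum_{l=0}^{D-1}\one\{c_{t-l}=i\},\qquad M_i(t)=\frac1W\sum_{j=0}^{W-1}Q_i(t-L-j).
\]
Thus $W=1$ is a constant delay and $L=1$ is a pure moving average. Given the past, the customer chooses queue $i$ with probability
\begin{equation}\label{logit}
\frac{\exp(\alpha_i-\theta M_i(t))}{\sum_j\exp(\alpha_j-\theta M_j(t))},
\end{equation}
where $\theta>0$ is the sensitivity and the $\alpha_i$ are preferences. Put
\[
K=2L+W+D-2,\qquad g(u)=\tfrac1W\,\#\{(j,l):0\le j<W,\ 0\le l<D,\ L+j+l=u\}.
\]
The substitution $(j,l)\mapsto(W-1-j,D-1-l)$ gives the symmetry in
\begin{equation}\label{sym}
M_i(t)=\sum_{u=1}^{K-1}g(u)\one\{c_{t-u}=i\},\qquad g(K-u)=g(u).
\end{equation}

\begin{theorem}\label{thm:potts}
The choice process has a unique stationary law. Under it, any $K$ consecutive choices have the distribution
\begin{equation}\label{potts}
\boxed{\ \pi(c_1,\dots,c_K)=\frac1Z\exp\Big(\sum_s\alpha_{c_s}-\theta\sum_{r<s}g(s-r)\one\{c_r=c_s\}\Big)\ }
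\end{equation}
where $Z$ is a normalizing constant. The stationary choice process is reversible in time.
\end{theorem}

\begin{proof}
By \eqref{sym}, $\pi$ is invariant under cyclic rotation of the word, and the $\pi$-conditional law of the last letter given the others is \eqref{logit}. Suppose that $(c_0,\dots,c_{K-1})$ has law $\pi$. By rotation, $(c_1,\dots,c_{K-1})$ is distributed as the first $K-1$ letters under $\pi$. Drawing $c_K$ from \eqref{logit} then gives $(c_1,\dots,c_K)$ the law $\pi$. Every choice has positive probability, so the chain of words is irreducible and its stationary law is unique.

A stationary Markov chain of order $K-1$ is determined by the law of $K$ consecutive letters, and its time reversal is again such a chain. Since $\pi$ is invariant under reversal of the word, the two chains have the same law.
\end{proof}

\begin{remark}
The stationary queue lengths are the label counts among $D$ consecutive sites of this ring. The proof also allows $\theta,L,W,D$ to depend on the queue, as long as $K$ does not. A queue with sensitivity zero acts as an option to balk.
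\end{remark}

\subsection{Letting the Arrival Rate Grow}

From now on $\alpha_i=0$. Let there be $n$ slots per unit of time, so that $n$ is the arrival rate, and suppose that as $n\to\infty$
\begin{equation}\label{scale}
L/n\to\tau,\quad W/n\to\Delta,\quad D/n\to d>0,\quad n\theta\to\beta\in(0,\infty],
\end{equation}
where $\tau,\Delta,d$ are finite and $\tau+\Delta>0$. A finite $\beta$ is the scaling of \cite{prw20}. A fixed sensitivity corresponds to $\beta=\infty$.

Put $T=2\tau+\Delta+d$. We work on the circle of length $T$, where $|t|$ denotes distance to $0$. We have $0\le g\le1$, and $g(\lfloor nt\rfloor)$ converges for almost every $t\in[0,T]$ to
\begin{equation}\label{G}
G(t)=\nu\big([0,|t|)\big).
\end{equation}
Here $\nu$ has density $1/\Delta$ on $[\tau,\tau+\min(\Delta,d)]$ if $\Delta>0$, and is a unit mass at $\tau$ if $\Delta=0$. We also write $G$ for convolution with this function on the circle.

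A \emph{profile} $\rho=(\rho_1,\dots,\rho_N)$ is a measurable map from the circle to the probability vectors. Profiles form a compact metrizable space in the weak topology. A word of length $K$ defines a profile $\rho^n$ by dividing the circle into $K$ equal cells. Define
\[
H(\rho)=-\int\sum_i\rho_i\log\rho_i\,dt,\qquad \E(\rho)=\frac12\sum_i\langle\rho_i,G\rho_i\rangle .
\]
The entropy $H$ is upper semicontinuous and the energy $\E$ is continuous. Uniformly over words,
\begin{equation}\label{energy}
\sum_{r<s}g(s-r)\one\{c_r=c_s\}=n^2\big(\E(\rho^n)+o(1)\big).
\end{equation}
Apply Mogulskii's theorem to independent uniform letters, followed by Varadhan's lemma \cite[Sections 5.1 and 4.3]{dz}. For finite $B$ and any closed set $C$ of profiles, this gives
\begin{equation}\label{ldp}
\limsup_{n\to\infty}\frac1n\log\sum_{c:\,\rho^n\in C}e^{-nB\E(\rho^n)}\le\max_C\,(H-B\E).
\end{equation}
When $C$ is the whole space, the limit exists and equality holds.

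We say that the steady state \emph{selects} a compact set $\mathcal M$ of profiles if the following two statements hold.
\begin{enumerate}
\item[(i)] Every neighborhood of $\mathcal M$ has $\pi$-probability at least $1-e^{-an}$ for some $a>0$ and all large $n$.
\item[(ii)] Every subsequential limit in law of the stationary process $(\one\{c_{\lceil nt\rceil}=i\})_{i\le N}$, $t\in\mathbb R$, in the local weak topology, is almost surely $T$-periodic with profile in $\mathcal M$.
\end{enumerate}
Along such a subsequence, $Q_i(\lfloor nt\rfloor)/n$ converges in law, locally uniformly, to $q_i(t)=\int_{t-d}^t\rho_i$. By stationarity, (i) implies that each window $[s,s+T)$ of the limit lies in $\mathcal M$. This holds first for rational $s$, and then for all $s$ because $\mathcal M$ is closed. To obtain (ii), it therefore suffices to check periodicity.

\subsection{Hopf Bifurcation Curves and the Phase Transition}

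For finite $\beta$ the fluid model is
\begin{equation}\label{fluid}
\rho_i(t)=\frac{e^{-\beta m_i(t)}}{\sum_je^{-\beta m_j(t)}},\qquad m_i(t)=\int_0^TG(u)\rho_i(t-u)\,du ,
\end{equation}
where $m_i$ is the lagged moving average of $q_i$. On the circle, $G$ has eigenvalue $d$ on constants. At frequency $2\pi k/T$, $k\ge1$, it has eigenvalue $-\gamma_k$, where, with $\sinc y=\sin y/y$,
\[
\gamma_k=\frac T{\pi k}\int\sin\frac{2\pi kr}T\,\nu(dr)=(-1)^{k+1}d\,\sinc\frac{\pi k\Delta}T\,\sinc\frac{\pi kd}T .
\]
Since $|\sin ky|\le k\sin y$ on $[0,\pi]$, we have $|\gamma_k|\le\gamma_1$.

The integral $\int_0^TG(u)e^{-i\omega u}du$ is a real multiple of $e^{-i\omega T/2}$. Hence the linearization of \eqref{fluid} at the balanced profile $\bar\rho\equiv(1/N,\dots,1/N)$ has imaginary roots only on the curves $\beta=N/\gamma_k$ with $\gamma_k>0$. These are the Hopf curves, and the roots on curve $k$ have period $T/k$.

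\begin{theorem}\label{thm:phase}
Assume \eqref{scale} with $\beta<\infty$, and let $\mathcal M$ be the set of maximizers of $H-\beta\E$.
\begin{enumerate}
\item[(a)] The steady state selects $\mathcal M$, and every member of $\mathcal M$ is a $T$-periodic solution of \eqref{fluid}.
\item[(b)] There is a threshold $\beta_c\in[2/\gamma_1,N/\gamma_1]$ such that $\mathcal M=\{\bar\rho\}$ for $\beta<\beta_c$. For $\beta>\beta_c$, every member of $\mathcal M$ has nonconstant queue lengths.
\item[(c)] If $N=2$, then $\beta_c=2/\gamma_1$. For every $\beta>\beta_c$ and every member of $\mathcal M$, the difference $q_1-q_2$ has minimal period $T$, with exactly one maximum and one minimum per period.
\end{enumerate}
\end{theorem}

In particular, for two queues the profiles of period $T/k$ with $k\ge2$ are exponentially unlikely beyond the threshold. The proof of (c) uses the following lemma, which we need again in Section \ref{sec:sat}. Let
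\[
I(\sigma)=\tfrac12(1+\sigma)\log(1+\sigma)+\tfrac12(1-\sigma)\log(1-\sigma)=\sum_{j\ge1}\frac{\sigma^{2j}}{2j(2j-1)},
\]
so that $I'=\artanh$.

\begin{lemma}\label{lem:peak}
On a circle of length $P$, define $G$ by \eqref{G}, where $\nu$ is a finite measure on $[0,P/2]$ that charges $(0,P/2)$. Put $\gamma=\frac P\pi\int\sin(2\pi r/P)\,\nu(dr)$ and let $b>0$. Minimize
\[
F(\sigma)=\int I(\sigma)+\frac b2\langle\sigma,G\sigma\rangle
\]
either over all $|\sigma|\le1$, or over those that also satisfy $\sigma(t+P/2)=-\sigma(t)$. Every minimizer satisfies $\sigma=-\tanh(bG\sigma)$.

If $b\gamma\le1$, the only minimizer is $0$. If $b\gamma>1$, every minimizer is, after a translation, even and strictly decreasing on $[0,P/2]$. In the antiperiodic class the minimizer is unique up to translation.
\end{lemma}

\begin{proof}
\textbf{Locating the threshold.} Minimizers exist by weak compactness. Moving from a minimizer $\sigma$ toward a competitor $\eta$, and using convexity of $I$, shows that $\sigma$ minimizes $\int I(\eta)+b\langle\eta,G\sigma\rangle$ over the class. Hence $\sigma=-\tanh(bG\sigma)$, and $\sigma$ is continuous. The only constant solution is $0$.

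The lowest eigenvalue of $G$ is $-\gamma$, and $I(\sigma)>\sigma^2/2$ for $\sigma\ne0$. This settles the case $b\gamma\le1$. If $b\gamma>1$, a small multiple of $\cos(2\pi t/P)$ has $F<0$, so minimizers are nonconstant.

\medskip\noindent\textbf{Comparing a minimizer with its reflection.} Split a minimizer into even and odd parts, $\sigma=e+o$. On $J=(0,P/2)$ put $R(t,s)=G(t+s)-G(t-s)\ge0$. Then
\[
\langle\sigma,G\sigma\rangle=\langle e,Ge\rangle-2\iint_{J^2}R(t,s)\,o(t)\,o(s)\,dt\,ds .
\]
Let $\tilde\sigma$ be obtained by replacing $o$ with the odd extension of $|o|$ from $J$. This only exchanges some of the values $\sigma(t)$ and $\sigma(-t)$, so it preserves $\int I$. It also preserves antiperiodicity, because in that class $o(P/2-t)=o(t)$. Thus $\tilde\sigma$ is a minimizer, and
\begin{equation}\label{pol}
\iint_{J^2}R\,o^+o^-=0,\qquad I'(\tilde\sigma(t))-I'(\tilde\sigma(-t))=2b\int_JR(t,s)|o(s)|\,ds .
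\end{equation}

Fix $r\in J$ in the support of $\nu$. Call $t,s\in J$ adjacent if $|t-s|<r<|t+s|$. This relation is open and symmetric, and it implies $R(t,s)>0$. Every $t$ has a neighbor, namely any $s$ with $|t-r|<s<\min(t+r,P-t-r)$.

If $o(s)>0$ and $t$ is adjacent to $s$, the second identity in \eqref{pol} gives $o(t)\ne0$, and the first gives $o(t)>0$. It follows that the open set $\{o>0\}$ is also closed in $J$. Indeed, a neighbor of a limit point is adjacent to nearby points of the set, so it belongs to the set, and then so does the limit point. The same holds for $\{o<0\}$. Hence on $J$ the odd part is everywhere positive, everywhere negative, or identically zero.

\medskip\noindent\textbf{Finding the single peak.} The previous step applies about every axis $y$. For $t\in J$, the difference $\sigma(y+t)-\sigma(y-t)$ therefore has the sign of $\int\sigma(s)\sin(2\pi(s-y)/P)\,ds$. If the first Fourier coefficient of $\sigma$ vanished, $\sigma$ would be constant. So we may translate $\sigma$ to make that coefficient positive. Taking $y=0$ shows that $\sigma$ is even. Taking $y\in J$ shows that it is strictly decreasing on $[0,P/2]$.

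\medskip\noindent\textbf{Uniqueness in the antiperiodic class.} A translate of each minimizer is odd and nonnegative on $J$. For such functions,
\[
F=2\int_JI(\sigma)-b\iint_{J^2}R(t,s)\sigma(t)\sigma(s)\,dt\,ds .
\]
This is strictly convex as a function of $\sigma^2$, by the power series of $I$ and the concavity of the geometric mean. The constraint $\sigma(P/2-t)=\sigma(t)$ is linear in $\sigma^2$, so the minimizer is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
\textbf{Selection.} Statement (i) follows from \eqref{potts}, \eqref{energy} and \eqref{ldp}. By concavity of $H$, a maximizer $\rho$ also maximizes $H(\eta)-\beta\sum_i\langle\eta_i,G\rho_i\rangle$ over $\eta$. This gives \eqref{fluid}, so members of $\mathcal M$ are continuous on the circle. If every window of a path lies in $\mathcal M$, the path has a continuous version whose values at the two ends of each window agree. It is therefore $T$-periodic.

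\medskip\noindent\textbf{The threshold.} Let $v=\rho-\bar\rho$. Pinsker's inequality and $\sum_iv_i=0$ give
\[
H(\bar\rho)-H(\rho)\ge\|v\|_2^2,\qquad \E(\rho)-\E(\bar\rho)=\tfrac12\sum_i\langle v_i,Gv_i\rangle\ge-\tfrac12\gamma_1\|v\|_2^2 .
\]
So $\mathcal M=\{\bar\rho\}$ when $\beta\gamma_1<2$. For a small $v$ proportional to $\cos(2\pi t/T)$, the entropy loss is $(N/2+o(1))\|v\|_2^2$ and the energy bound is an equality. So $\bar\rho\notin\mathcal M$ when $\beta\gamma_1>N$.

If some $\rho\ne\bar\rho$ does at least as well as $\bar\rho$, it has lower entropy and hence lower energy. It then does strictly better at every larger $\beta$. This gives the threshold $\beta_c$. Finally, constant queue lengths make $\rho$ constant by \eqref{fluid}, and $\rho_i\propto e^{-\beta d\rho_i}$ forces $\rho=\bar\rho$.

\medskip\noindent\textbf{Two queues.} With $\sigma=\rho_1-\rho_2$, the functional $\beta\E-H$ equals a constant plus the functional $F$ of Lemma \ref{lem:peak}, with $P=T$ and $b=\beta/2$. After a translation, $(q_1-q_2)'=\sigma(t)-\sigma(t-d)$ has the sign of $|t-d|-|t|$. This changes sign exactly twice on the circle.
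\end{proof}

\subsection{Fixed Sensitivity and the Spontaneous Round Robin}

We now take $\beta=\infty$. Put $\ell=\max(T/N,\tau)$ and $\kappa=N\ell/T\ge1$. Let $\mathcal R$ be the set of profiles of the following kind. Each queue $i$ is \emph{open} on one arc of length $\ell$. At almost every time, $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ queues are open, and the open queues share the arrivals equally.

\begin{theorem}\label{thm:rr}
Assume \eqref{scale} with $\beta=\infty$. Then the steady state selects $\mathcal R$.

If $N\tau\le T$, the stationary process converges in law to a round robin. Each queue in turn receives all arrivals for a time $T/N$, and the cyclic order and the phase are uniformly distributed. In this case there is an $a>0$ such that, with probability tending to one, the cyclic order does not change during $\exp(an^2\theta)$ slots.
\end{theorem}

The inequality in the next lemma is a case of the Riesz rearrangement inequality on the circle \cite{fl}; see \cite{ci} for general equality cases. We give a direct proof of what we need.

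\begin{lemma}\label{lem:arc}
On a circle of length $P$, let $0\le f\le1$ have integral $p$, and let $0<r<P/2$. Then
\[
E_r(f):=\iint_{|t-s|>r}f(t)f(s)\,dt\,ds\ \ge\ e_r(p):=(p-r)_+^2-(p-P+r)_+^2 .
\]
Indicators of arcs attain equality. If $r<p<P-r$, no other function does.
\end{lemma}

\begin{proof}
The value for an arc is a direct computation. The case $p\le r$ is trivial. The case $p\ge P-r$ follows from $E_r(f)=E_r(1-f)+(P-2r)(2p-P)$. So suppose that $r<p<P-r$.

Extend $f$ periodically and let $t(y)=\inf\{t:\int_0^tf>y\}$. Then $t(y)-y$ is nondecreasing and $t(y+p)=t(y)+P$. Let $A$ be the area of the set of $(y,s)\in[0,p)\times(0,r)$ with $t(y+s)-t(y)>r$. Counting the pairs at distance at most $r$ gives
\[
E_r(f)=p^2-2(rp-A).
\]

Put $h(y)=t(y+r)-t(y)-r$. Then $0\le h\le P-p$ and $\int_0^ph=r(P-p)$. For fixed $y$, consider the two sets
\[
\{s\in(0,r):t(y+s)-t(y)>r\},\qquad\{s\in(0,r):t(y+r)-t(y+s)>r\}.
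\]
The length of each has integral $A$ over $y\in[0,p)$. Outside their union, $h(y)\le t(y+s)-t(y)\le r$. Since $t$ grows at least at unit rate, this confines $s$ to a set of length at most $(r-h(y))_+$. Therefore
\[
2A\ge\int_0^p\min(h,r)\,dy\ge\frac r{P-p}\int_0^ph\,dy=r^2,
\]
which is the desired inequality.

Equality forces $h\in\{0,P-p\}$ almost everywhere. Now $h(y)$ is the mass that the measure $d(t(y)-y)$, on the circle of length $p$, gives to an arc of length $r<p$. If almost every such arc carries all of the mass or none of it, the measure is a single atom. Then $f$ is the indicator of an arc.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rr}]
\textbf{Minimizing the energy when $N\tau<T$.} Let $p_i=\int\rho_i$ and $e=\int e_r\,\nu(dr)$, with $P=T$. Lemma \ref{lem:arc} gives $2\E(\rho)\ge\sum_ie(p_i)$. The function $e$ is convex. It is strictly convex near $T/N$, because $\nu$ charges $(0,T/N)$. Hence $2\E\ge Ne(T/N)$.

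Equality forces every $p_i$ to equal $T/N$, and then every $\rho_i$ to be the indicator of an arc. Such arcs can tile the circle. So the minimizers of $\E$ are exactly the members of $\mathcal R$.

\medskip\noindent\textbf{Maximizing the entropy when $N\tau\ge T$.} The energy vanishes exactly when each closed support $A_i$ of $\rho_i$ has diameter at most $\tau$. Let $A_i$ be such a set, nonempty, and put $\delta=T/2-\tau>0$. The open $\delta$-neighborhood of $A_i+T/2$ misses $A_i$. Its measure is $|A_i|$ plus the sum of $\min(\text{length},2\delta)$ over the gaps of $A_i$. Some gap has length at least $2\delta$, since the neighborhood is not the whole circle. Thus $2|A_i|+2\delta\le T$. That is, $|A_i|\le\tau$, with equality only for an arc.

Let $k(t)$ count the sets $A_i$ that contain $t$. Let $\Lambda$ be the piecewise linear interpolation of the logarithm at the positive integers. By Jensen's inequality, every profile of zero energy satisfies
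\[
H(\rho)\le\int\log k(t)\,dt\le T\Lambda(\kappa),
\]
with equality exactly on $\mathcal R$. This set is nonempty, as one sees by laying $N$ arcs end to end around the circle. When $N\tau=T$, the arcs must tile, so every profile of zero energy belongs to $\mathcal R$.

\medskip\noindent\textbf{Concentration when $N\tau\le T$.} Outside any neighborhood of $\mathcal R$, the energy exceeds its minimum by a fixed amount. There are $N^K=e^{O(n)}$ words, their profiles approximate every member of $\mathcal R$, and $n\theta\to\infty$. By \eqref{energy}, the complement of the neighborhood has probability at most $\exp(-a'n^2\theta)$ for some $a'>0$.

\medskip\noindent\textbf{Concentration when $N\tau>T$.} Lay $N$ blocks of $L$ sites end to end around the ring, and allow each site to use the label of any block that covers it. Every resulting word has weight one in \eqref{potts}, because $g(u)=0$ for $u<L$ and for $u>K-L$. Counting these words gives $Z\ge\exp(nT\Lambda(\kappa)+o(n))$.

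Let $C$ be closed and disjoint from $\mathcal R$. For any finite $B$ we eventually have $\theta\ge B/n$. So \eqref{ldp} bounds the exponential growth rate of the total weight of $C$ by $\max_C(H-B\E)$. By compactness, as $B\to\infty$ this decreases to $\sup\{H(\rho):\rho\in C,\ \E(\rho)=0\}$, which is less than $T\Lambda(\kappa)$. This proves (i).

\medskip\noindent\textbf{The limiting path.} In every window of length $T$, the set $\{\rho_i>0\}$ has measure $\ell$. Differentiating with respect to the position of the window shows that this set is $T$-periodic. These sets determine $\rho$, which proves (ii).

When $N\tau\le T$, the limit law is invariant under time shifts and under relabeling of the queues. These act transitively on $\mathcal R$, so the law is uniform. Different cyclic orders form disjoint compact sets, and advancing one slot moves the profile by $o(1)$. The order can therefore change only if the profile leaves a fixed neighborhood of $\mathcal R$. A union bound with $a=a'/2$ finishes the proof.
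\end{proof}

\begin{remark}
In the round robin, each $q_i$ peaks at $\min(d,T/N)$, whereas uninformed customers would keep it at $d/N$. The announcement multiplies the peak load by
\[
\min\{N,\ 1+(2\tau+\Delta)/d\}.
\]
With no lag, a window equal to the service time doubles the peak, and a longer window never lowers it.
\end{remark}

\section{Saturated Server Model}\label{sec:sat}

In this section, two queues have identical servers that are never idle and complete services at the same times. Departures then cancel in the difference $X=Q_1-Q_2$. One customer arrives per slot, and $\sigma_t=\pm1$ records which queue is chosen. Thus $X(t)=X(t-1)+\sigma_t$, where
\[
\Prob(\sigma_t=\pm1\mid\text{past})=\frac{e^{\mp\theta M(t)/2}}{2\cosh(\theta M(t)/2)},\qquad M(t)=\frac1W\sum_{j=0}^{W-1}X(t-L-j).
\]
Now put $K=2L+W-2$, and let $g(u)$ be the fraction of the ages $L,\dots,L+W-1$ that are at most $u$. Then $g(K-u)=1-g(u)$. Writing each $X(t-L-j)$ in terms of increments gives
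\begin{equation}\label{M}
M(t)=\frac{X(t-K)+X(t-1)}2+\sum_{u=1}^{K-1}\Big(g(u)-\frac12\Big)\sigma_{t-u}.
\end{equation}
We encode the path $X(0),\dots,X(K)$ by its increments and by $z=(X(0)+X(K))/2\in K/2+\mathbb Z$.

\begin{theorem}\label{thm:ising}
The saturated model has a unique stationary law, given by
\begin{equation}\label{ising}
\boxed{\ \pi(z,\sigma_1,\dots,\sigma_K)=\frac1Z\exp\Big(-\frac\theta2\Big[z^2+\sum_{r<s}\Big(g(s-r)-\frac12\Big)\sigma_r\sigma_s\Big]\Big)\ }
\end{equation}
\end{theorem}

\begin{proof}
Fix a block $X(0),\dots,X(K-1)$, and put $y=(X(0)+X(K-1))/2$ and $M=M(K)$. Extend the block to the right by an increment $\sigma$. Then $z=y+\sigma/2$, and by \eqref{M} the bracket in \eqref{ising} equals $C+\sigma M$, where $C$ depends only on the block.

Extend it instead to the left, by $X(-1)=X(0)-\sigma$. Then $z=y-\sigma/2$. Because $g(K-u)=1-g(u)$, the bracket equals $C-\sigma M$, with the same $C$.

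Summing over $\sigma$ shows that the first $K$ values and the last $K$ values have the same law under $\pi$. The first computation also shows that the conditional law of the last increment is the choice rule. Hence $\pi$ is stationary. It is normalizable, and the chain of paths is irreducible, so it is unique.
\end{proof}

\subsection{Hopf Bifurcation Curves in the Saturated Model}

Let $L/n\to\tau$, $W/n\to\Delta$ and $n\theta\to\beta\in(0,\infty]$, and now put $T=2\tau+\Delta>0$. Let $\nu$ be the uniform distribution on $[\tau,\tau+\Delta]$. For finite $\beta$, the fluid model is
\begin{equation}\label{satfluid}
\dot x(t)=-\tanh(\beta m(t)/2),\qquad m(t)=\int x(t-r)\,\nu(dr).
\end{equation}
Define
\[
\beta_c=\frac{2\pi}{T\sinc(\pi\Delta/2T)} .
\]
This equals $\pi/\tau$ for a constant delay and $\pi^2/\Delta$ for a pure moving average. These are the first Hopf thresholds of the two models of \cite{prw16} at $\mu=0$, with $\beta$ in the role of $\lambda$.

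\begin{theorem}\label{thm:wave}
In steady state, $X(\lfloor nt\rfloor)/n$ converges in law, locally uniformly, to $x^*(t+\xi)$. Here $\xi$ is uniform on $[0,2T]$ and $x^*$ is deterministic.
\begin{enumerate}
\item[(a)] If $\beta\le\beta_c$, then $x^*=0$.
\item[(b)] If $\beta_c<\beta<\infty$, then $x^*$ is a solution of \eqref{satfluid} with minimal period $2T$ and $x^*(t+T)=-x^*(t)$.
\item[(c)] If $\beta=\infty$, then $x^*$ is the triangular wave with slopes $\pm1$ and period $2T$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{ising}, $z/n\to0$ in probability. The scaled paths are therefore tight, and every limit satisfies $x(t)+x(t-T)=0$. So $\sigma=\dot x$ is antiperiodic and $x(t)=\frac12\int_{t-T}^t\sigma$.

Define $G$ by \eqref{G} on the circle of length $P=2T$. Then $G(T-u)=1-G(u)$ for almost every $u\in[0,T]$. For finite $\beta$, \eqref{ising} and the argument for \eqref{ldp} show that $\sigma$ minimizes
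\begin{equation}\label{Fsat}
\F(\sigma)=\int_0^TI(\sigma)+\frac\beta4\iint_{[0,T]^2}\Big(G(t-s)-\frac12\Big)\sigma(t)\sigma(s)\,dt\,ds .
\end{equation}
By antiperiodicity, $2\F$ is the functional $F$ of Lemma \ref{lem:peak} with $b=\beta/4$. Here $\gamma=(2T/\pi)\sinc(\pi\Delta/2T)$, so $b\gamma=\beta/\beta_c$. The lemma gives a minimizer that is unique up to translation. It is zero for $\beta\le\beta_c$ and has minimal period $2T$ otherwise. Since $G\sigma=2m$, the equation $\sigma=-\tanh(bG\sigma)$ is \eqref{satfluid}.

If $\beta=\infty$, the energy dominates the number of words, as in Theorem \ref{thm:rr}, and $\sigma$ minimizes $\langle\sigma,G\sigma\rangle$. Lemma \ref{lem:arc}, applied to $f=(1+\sigma)/2$ with $p=P/2$, shows that $\sigma$ is a square wave. In all cases, stationarity makes the phase uniform.
\end{proof}

\section{Moving Average Model with Exponential Service}\label{sec:mm}

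In this section, customers arrive as a Poisson process of rate $n$ to two infinite-server queues with exponential service at rate $\mu$. They use the logit rule with $\theta=\beta/n$, applied to a continuous-time moving average with no lag. We take the window as the unit of time, so that $\beta$ and $\mu$ stand for $\beta\Delta$ and $\mu\Delta$. The fluid limit of $x^n=(Q_1-Q_2)/n$ is
\begin{equation}\label{mm}
\dot x(t)=-\tanh(\beta m(t)/2)-\mu x(t),\qquad m(t)=\int_{t-1}^tx(s)\,ds .
\end{equation}
After multiplication by $\beta$, this is the equation for $q_1-q_2$ in the moving average model of \cite{prw16}. As $\mu\to0$, its Hopf curves approach $\beta=\pi^2,9\pi^2,25\pi^2,\dots$

The total $Y=Q_1+Q_2$ is an $M/M/\infty$ queue. The system regenerates whenever it has been empty for one window, so it has a unique stationary law. We write $x_t$ for the segment of a path on $[t-1,t]$ and measure distances in the supremum norm.

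\begin{theorem}\label{thm:mm}
Fix $\beta>\pi^2$. Let $\Gamma$ be the set of segments of the cycle $x^*$ of Theorem \ref{thm:wave} with $\tau=0$ and $\Delta=1$. For every $\delta>0$ there is a $\mu_0>0$, depending on $\beta$ and $\delta$, such that for each $\mu\in(0,\mu_0)$ the stationary system satisfies
\[
\lim_{n\to\infty}\Prob\big(\dist(x^n_0,\Gamma)\ge\delta\big)=0 .
\]
\end{theorem}

\begin{proof}
The first three steps concern \eqref{mm} with $\mu=0$. The last two compare the costs of leaving and entering a neighborhood of $\Gamma$.

\medskip\noindent\textbf{The exponent of the exact law decreases along solutions.} For a segment with $\sigma=\dot x$ and $|\sigma|\le1$, put
\[
z=\frac{x(t)+x(t-1)}2,\qquad V(x_t)=\F(\sigma)+\frac\beta2z^2 .
\]
Here $\F$ is \eqref{Fsat}, taken over $[t-1,t]$, with $G(u)=|u|$. The functional $V$ is lower semicontinuous and has compact sublevel sets. It is minimized exactly on $\Gamma$. Hence segments whose value approaches $\min V$ approach $\Gamma$.

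As in \eqref{M}, $m(t)=z+\int_0^1(u-\frac12)\sigma(t-u)\,du$. Differentiate $V$, and use $I'(\sigma(t))=-\beta m(t)/2$, the evenness of $I$, and $I''\ge1$. This gives
\[
\dot V=I(\sigma(t))-I(\sigma(t-1))+\frac\beta2m(t)\big(\sigma(t)+\sigma(t-1)\big)\le-\frac12\big(\sigma(t)+\sigma(t-1)\big)^2 .
\]
Thus solutions are bounded, $\sigma$ is Lipschitz for $t\ge0$, and $\sigma(t)+\sigma(t-1)\to0$.

Consider any locally $C^1$ limit of late translates of a solution. In it $\sigma$, and hence $m$, is antiperiodic with lag one. Then $z$ is constant and $2z=m(t)+m(t-1)=0$. Consequently
\[
\dot m=2x,\qquad\ddot m=-2\tanh(\beta m/2).
\]
Since $\tanh(y)/y$ is strictly decreasing for $y>0$, the half-period of this oscillator increases strictly with the amplitude, from $\pi/\sqrt\beta$ to infinity. Antiperiodicity requires the half-period to be $1/k$ with $k$ odd. So the possible limits are $0$ and one cycle for each odd $k<\sqrt\beta/\pi$. We call these finitely many solutions the \emph{critical orbits}. The one with $k=1$ is $x^*$.

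\medskip\noindent\textbf{No other critical orbit is a local minimum.} On such an orbit, put $w=\beta(1-\sigma^2)>0$. Let $\Lambda>0$ be the lowest eigenvalue of
\[
-\ddot\psi=\Lambda w\psi,\qquad\psi(t+1)=-\psi(t),
\]
and let $\psi$ be an eigenfunction. For the zero orbit, $\Lambda=\pi^2/\beta<1$.

For $k\ge3$, the function $\dot m$ solves this equation with eigenvalue $1$. Keep it on one interval between consecutive zeros, set it to zero on the rest of a unit interval, and extend it antiperiodically. The result has Rayleigh quotient $1$ and is not an eigenfunction. So again $\Lambda<1$.

Now perturb $x$ by $\epsilon\dot\psi$, which keeps $z=0$. The first variation of $V$ vanishes. Integration by parts gives $\int_0^1(u-\frac12)\ddot\psi(t-u)\,du=2\psi(t)$. The second variation is therefore
\[
\beta\int_0^1\frac{\ddot\psi^2}w+\beta\int_0^1\psi\ddot\psi=\beta(\Lambda^2-\Lambda)\int_0^1w\psi^2<0 .
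\]

\medskip\noindent\textbf{Small controls lead to $\Gamma$.} Let $p_1,p_2=(1\mp\tanh(\beta m/2))/2$ be the choice probabilities, and consider
\begin{equation}\label{control}
\dot x=(p_1-v^-)_+-(p_2-v^+)_+ .
\end{equation}
When $|v|\le\min(p_1,p_2)$, this adds $v$ to the drift. We claim that, for every initial segment and every $\eta>0$, some bounded and compactly supported control with $\int|v|<\eta$ makes the solution converge to $\Gamma$.

Start with $v=0$. If $V$ tends to its minimum, we are done. Otherwise, on some late interval $[t_0-1,t_0+2]$ the solution is as $C^1$-close as we wish to another critical orbit. Use a smooth cutoff on $[t_0,t_0+1]$ to join it to the perturbed path of the previous step, and follow that path until $t_0+2$. The required control is uniformly small, and $V$ ends strictly below its value on that orbit. Then switch the control off and repeat. There are finitely many critical orbits, so the claim follows.

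\medskip\noindent\textbf{Leaving is exponentially unlikely.} Let $U=\{\phi:\dist(\phi,\Gamma)<\delta\}$. We may shrink $\delta$ so that every solution with $\mu=0$ starting in $U$ has $V(x_1)$ a fixed margin below the values on all other critical orbits. These segments $x_1$ form a relatively compact set in $C^1$. By Dini's theorem, $V(x_t)$ decreases to its minimum uniformly. Hence there is an $S\ge1$ such that $\dist(x_S,\Gamma)<\delta/3$ whenever $x_0\in U$.

The process $x^n$ satisfies the integrated form of \eqref{mm} up to a martingale, with jumps $\pm1/n$ at total rate $n+\mu Y$. Suppose $\mu\le1$. Outside an event of probability at most $2e^{-n/3}$, we have $Y(0)\le2n/\mu$ and there are at most $2nS$ arrivals in $[0,S]$. The jump rate is then at most $(3+2S)n$. The exponential martingale inequality and Gronwall's lemma give, for all sufficiently small $\mu$,
\begin{equation}\label{exit}
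\Prob(x^n_0\in U,\ x^n_S\notin U)\le Ce^{-an},
\end{equation}
where $C$ and $a>0$ do not depend on $\mu$. The same estimates give the law of large numbers on any fixed time interval.

\medskip\noindent\textbf{Entering is more likely than leaving.} Let $0<\mu\le1$. If a solution of \eqref{mm} has $x(t)\ge2$ at a time $t\ge1$, then $x\ge1$ on $[t-1,t]$, and so $\dot x(t)\le-\tanh(\beta/2)$. A symmetric statement holds for $x(t)\le-2$. Thus bounded sets of initial segments are absorbed in finite time by the compact set
\[
\mathcal K=\{\phi:\ |\phi|\le2,\ \phi\text{ is $3$-Lipschitz}\}.
\]
Since $|x^n|\le Y/n$, stationarity and the law of large numbers imply that $x^n_0$ lies in any given neighborhood of $\mathcal K$ with probability tending to one.

Apply the claim above with $\eta=a/2$ at each point of $\mathcal K$. By continuous dependence and compactness, we obtain a bounded neighborhood $\mathcal N$ of $\mathcal K$, finitely many controls, and an integer $j$ with the following property. From each segment in $\mathcal N$, one of the controls brings \eqref{control} within $\delta/2$ of $\Gamma$ at time $jS$. The common time exists because uncontrolled solutions in $U$ are within $\delta/3$ of $\Gamma$ at all later multiples of $S$. Choose $\mu_0\le1$ so that \eqref{exit} holds and so that adding $-\mu x$ to \eqref{control} changes these endpoints by less than $\delta/4$.

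Construct the arrivals from two independent Poisson measures of intensity $n\,dt\,du$, where a point $(t,u)$ of the $i$th measure is an arrival to queue $i$ if $u\le p_i(t)$. Consider the event that the first measure has no points below the graph of $v^-$ and the second has none below the graph of $v^+$. It has probability $\exp(-n\int|v|)\ge e^{-an/2}$. Conditional on it, the arrival rates are $n(p_1-v^-)_+$ and $n(p_2-v^+)_+$.

By the law of large numbers, from any state with $x^n_0\in\mathcal N$ and $Y(0)\le2n/\mu$, we have $x^n_{jS}\in U$ with probability at least $\frac12e^{-an/2}$ for large $n$. Stationarity and \eqref{exit} now give
\begin{align*}
\tfrac12e^{-an/2}\,\Prob\big(x^n_0\in\mathcal N\setminus U,\ Y(0)\le2n/\mu\big)&\le\Prob(x^n_0\notin U,\ x^n_{jS}\in U)\\
&=\Prob(x^n_0\in U,\ x^n_{jS}\notin U)\le jCe^{-an}.
\end{align*}
Hence $\Prob(x^n_0\notin U)\to0$.
\end{proof}

\section{Conclusion and Future Research}\label{sec:end}

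With regularly spaced arrivals and deterministic service, queues that report lagged moving averages have an explicit steady state. The formula shows when oscillations appear and which of them the random system follows. For identical infinite-server queues at high volume and fixed sensitivity, an announcement meant to balance the load makes the queues take turns. For two queues, the results explain why later Hopf curves leave no new cycle visible in steady state.

Several questions remain open. For exponential service we have treated only two queues, no lag, and sufficiently small $\mu\Delta$, and our bound on $\mu\Delta$ is not explicit. The symmetry \eqref{sym} fails in that model, so general $\mu\Delta$ will need another idea. In the deterministic-service infinite-server model at finite $\beta$, we have determined the period and shape of the two-queue wave but have not proved that it is unique. For three or more queues we have only bounded $\beta_c$. Formula \eqref{potts} reduces these last two questions to the study of the maximizers of $H-\beta\E$.

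\end{document}
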